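# Quasiconvex functions with finite slopes: quasidifferentiable at almost every kink of almost every level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frenk, Gromicho and Zhang proved that a quasiconvex function on $\mathbb R^n$ is quasidifferentiable wherever its directional derivative exists and is Lipschitz continuous in the direction. We show that on almost every level, and outside a negligible part of that level, both assumptions can be replaced by finiteness of the Dini upper derivative. The directional derivative then exists, is sublinear, and generates all separating hyperplanes. A set of boundary points is called negligible if the points projecting onto it form a Lebesgue null set. For a locally Lipschitz quasiconvex function the result therefore covers every vertex of almost every lower level set, and almost every kink of each other dimension. We also show that at every point of quasidifferentiability a reflected, truncated normal cone serves as superdifferential. Examples show that the finiteness assumption, the exceptional levels and the exceptional points cannot be omitted.

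**Mathematics Subject Classification (2020):** 26B25, 49J52, 52A20.

**Keywords:** Quasiconvex functions, quasidifferentiability, separation, curvature measures.

## 1. Introduction

A method that minimizes a quasiconvex function by cuts has to turn local information into a normal vector of a lower level set. Building on the work of Crouzeix [4, 5], Frenk, Gromicho and Zhang [9] studied how the directional derivative can be used for this purpose. Their Theorem 4.7 states that a quasiconvex function is quasidifferentiable, in the sense of [7], at each point where it is finite and its directional derivative exists and is Lipschitz continuous in the direction. Quasiconvexity guarantees neither the existence nor the Lipschitz continuity. Even when both hold, the point may be stationary, and then the derivative need not provide any separator.

Another sufficient condition comes from Crouzeix's theorem that a finite quasiconvex function is differentiable almost everywhere, see [4], and see [11, 14] for extensions to Banach spaces. This theorem gives no information on a prescribed null set. In optimization, however, one arrives at points by projecting onto a lower level set or by maximizing a linear function over it. Such points tend to be vertices, points on edges, or other points where curvature concentrates, and they may all lie in one null set. Daniilidis and Salas [6], for instance, pass to smooth parallel sets of the level sets before using almost everywhere differentiability.

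This paper proves quasidifferentiability at such points. The main result, Theorem 4.3, applies to any quasiconvex function, almost every level, and the projection of almost every outside point onto the closed lower level set. If the function and its Dini upper derivative are finite at that projection, then the directional derivative exists and is sublinear, and the point is not stationary. Thus at these points the assumptions of [9, Theorem 4.7] follow from finiteness alone, and its conclusion holds with superdifferential $\{0\}$.

For a bounded lower level set, the exceptional points are null for all $n$ curvature measures. When the function is locally Lipschitz, the assertion for one of these measures, the surface area, follows from almost everywhere differentiability and the coarea formula. To our knowledge the assertions for the other $n-1$ measures are new.

We also sharpen [9, Theorem 4.7] at every individual point. There the Lipschitz condition is necessary, so the gain in Theorem 4.1 lies in the conclusion: the superdifferential can be written down in terms of the normal cone.

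The main tool is a maximal inequality for sections of a monotone family of convex functions. Sections of a single convex function were treated, under a doubling condition, by Caffarelli and Gutiérrez [3]. We have no doubling condition, and instead select sections with disjoint central parts. This idea comes from the cap coverings of Ewald, Larman and Rogers [8] and Bárány and Larman [2]. Krylov's theorem [10] gives expansions of such monotone families near almost every point, whereas we need an estimate that is uniform on a fixed ball.

## 2. Quasiconvex functions and negligible boundary sets

We write $\mathcal B$ for the closed Euclidean unit ball, $|E|$ for Lebesgue measure and $\mathcal H^j$ for $j$-dimensional Hausdorff measure. The polar of a cone $D$ is $D^\circ$. For a nonempty closed convex set $K$, the metric projection is $P_K$, and the normal and tangent cones at $x\in K$ are $N_K(x)$ and $T_K(x)=N_K(x)^\circ$.

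A function $f:\mathbb R^n\to[-\infty,+\infty]$ is *quasiconvex* if all sets $\{f\le\alpha\}$ are convex. If $f(x)$ is finite, its *Dini upper derivative* at $x$ is
$$\varphi(d):=\limsup_{\tau\downarrow0}\frac{f(x+\tau d)-f(x)}{\tau}.$$
When the limit exists we denote it by $f'(x;d)$. The *separators* at $x$ are the nonzero elements of
$$\mathcal N(x):=\{\nu:\langle\nu,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

**Definition 2.1.** The function $f$ is *quasidifferentiable* at $x$ if there are nonempty compact convex sets $\underline\partial f(x)$ and $\overline\partial f(x)$, called a subdifferential and a superdifferential, such that
$$f'(x;d)=\max_{\nu\in\underline\partial f(x)}\langle\nu,d\rangle+\min_{\nu\in\overline\partial f(x)}\langle\nu,d\rangle\qquad\text{for every }d.$$

The following facts are due to Crouzeix [4, 5].

**Lemma 2.2.** *Let $f$ be quasiconvex, let $f(x)$ and $\varphi$ be finite, and put $D:=\{\varphi<0\}$. Then $\max\{\varphi,0\}$ is sublinear, $D$ is a convex cone, and $\varphi$ is convex on $D$. If $D\neq\emptyset$, then $\mathcal N(x)=D^\circ$.*

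*Proof.* The function $\varphi$ is positively homogeneous and quasiconvex. Hence for $a,b>0$,
$$\varphi(d+e)\le(a+b)\max\{\varphi(d)/a,\ \varphi(e)/b\}.$$
Letting $a\downarrow\max\{\varphi(d),0\}$ and $b\downarrow\max\{\varphi(e),0\}$ proves the first claim. For $d,e\in D$, the choice $a=-\varphi(d)$, $b=-\varphi(e)$ proves the next two. The last claim is relation (4.6) of [9]. $\square$

The exceptional sets in our main theorem are of the following kind.

**Definition 2.3.** Let $K$ be a nonempty closed convex set. A set $E\subseteq\operatorname{bd}K$ is *negligible in $K$* if $|P_K^{-1}(E)|=0$.

For compact $K$ and Borel $E$, the local Steiner formula [13, Section 4.2] shows that this means $C_j(K,E)=0$ for all the curvature measures $C_0,\dots,C_{n-1}$. We only need the two consequences below. The second uses an argument going back to Anderson and Klee [1].

**Lemma 2.4.** *Let $E$ be negligible in $K$.*

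1. *The set $\bigcup_{x\in E}N_K(x)$ is Lebesgue null.*
2. *For $0\le j\le n-1$, the set $\{x\in E:\dim N_K(x)\ge n-j\}$ is $\mathcal H^j$-null. In particular, $E$ contains no vertex, that is, no point with an $n$-dimensional normal cone.*

*Proof.* Put $Z:=P_K^{-1}(E)=\bigcup_{x\in E}(x+N_K(x))$. The set in part 1 is the image of the null set $Z$ under the Lipschitz map $z\mapsto z-P_K(z)$.

By Fubini's theorem, the $j$-dimensional affine subspaces $A$ with $\mathcal H^j(A\cap Z)=0$ are dense among all $j$-dimensional affine subspaces. Choose a dense sequence $(A_i)$ of them. If $\dim N_K(x)\ge n-j$, the subspaces meeting $x+N_K(x)$ contain a nonempty open family, and hence some $A_i$. The set in part 2 is therefore covered by the sets $P_K(A_i\cap Z)$. These are $\mathcal H^j$-null because $P_K$ is Lipschitz. $\square$

## 3. On monotone families of convex functions

Throughout this section $\Omega$ is an open ball and $H_t:\mathbb R^n\to\mathbb R$, $|t|\le t_0$, are convex functions with $H_s\le H_t$ for $s\le t$. For each $z\in\Omega$ we fix an affine function $\ell_z\le H_0$ with $\ell_z(z)=H_0(z)$.

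For $\lambda>0$ and $0<t\le t_0$ define the *section*
$$R_\lambda(z,t):=\{\zeta\in\Omega:H_{-t}(\zeta)<\ell_z(\zeta)+\lambda t\}.$$
It is open and convex, and it contains $z$. Call the pair $(z,t)$ *$\lambda$-admissible* if
$$\ell_z\le H_{-\tau}+\lambda\tau\quad\text{on }\Omega\quad\text{for every }\tau\in[t,t_0].\tag{3.1}$$
This condition allows us to compare sections of different members of the family.

**Lemma 3.1.** *For $0<\eta<1$ there is a constant $C(n,\eta)$ with the following property. Let $\lambda>0$ and let $E\subseteq\Omega$ be measurable. Let $U$ be the union of all sections $R=R_\lambda(z,t)$ such that $(z,t)$ is $\lambda$-admissible and $|E\cap R|\ge\eta|R|$. Then $|U|\le C(n,\eta)|E|$.*

*Proof.* Choose $\theta\in(0,1)$ with $1-\theta^n=\eta/2$. The *core* of a section $R$ with centroid $c$ is $\widehat R:=(1-\theta)c+\theta R$. The sections in the statement satisfy
$$|E\cap\widehat R|\ge\tfrac\eta2|R|.\tag{3.2}$$

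We use the classical inclusion $c-\frac1n(R-c)\subseteq\operatorname{cl}R$, see [13]. It shows that an affine function $g\ge0$ on $R$ satisfies $\sup_Rg\le(n+1)g(c)$. Since $g\ge(1-\theta)g(c)$ on $\widehat R$, we obtain
$$\sup_Rg\le\frac{n+1}{1-\theta}\,g(q)\qquad\text{for every }q\in\widehat R.\tag{3.3}$$

Let $R=R_\lambda(z,t)$ and $R'=R_\lambda(z',t')$ come from admissible pairs with $t'\le t$, and suppose their cores share a point $q$. We claim that
$$R'\subseteq z+\kappa(R-z),\qquad\kappa:=\frac{4(n+1)}{1-\theta}.\tag{3.4}$$
Put $g:=\ell_{z'}-\ell_z+2\lambda t$. On $R'$, monotonicity and the admissibility of $(z,t)$ give
$$\ell_{z'}>H_{-t'}-\lambda t'\ge H_{-t}-\lambda t\ge\ell_z-2\lambda t,$$
so $g\ge0$ there. The admissibility of $(z',t')$, used with $\tau=t$, gives
$$\ell_{z'}(q)\le H_{-t}(q)+\lambda t<\ell_z(q)+2\lambda t,$$
so $g(q)<4\lambda t$. By (3.3), $g\le\kappa\lambda t$ on $R'$. Hence on $R'$,
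$$H_{-t}\le H_{-t'}<\ell_{z'}+\lambda t<\ell_z+\kappa\lambda t.$$
The convex function $H_{-t}-\ell_z$ is nonpositive at $z$. Thus $z+(\zeta-z)/\kappa\in R$ for every $\zeta\in R'$, which proves (3.4).

A compact subset $Q$ of the open set $U$ is covered by finitely many of the sections. Go through them in order of nonincreasing $t$, keeping a section if its core is disjoint from the cores already kept. For the kept sections $R_i$, relations (3.4) and (3.2) yield
$$|Q|\le\kappa^n\sum_i|R_i|\le\frac{2\kappa^n}{\eta}|E|.$$
Taking the supremum over $Q$ completes the proof. $\square$

For the rest of this section put $w_t:=(H_t-H_0)/t$ and assume that
$$w(\zeta):=\lim_{t\to0}w_t(\zeta)\ \text{ exists and is finite for almost every }\zeta\in\Omega.\tag{3.5}$$
The limit is two-sided. Let $Z_\lambda$ be the set of $z\in\Omega$ such that $(z,t)$ is $\lambda$-admissible for all $t\in(0,t_0]$. These sets increase with $\lambda$.

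**Lemma 3.2.** *Under (3.5), almost every $z\in\Omega$ belongs to some $Z_\lambda$.*

*Proof.* The function $M:=\sup_{0<t\le t_0}w_{-t}$ is lower semicontinuous and is finite almost everywhere in $\Omega$. So the measure of $E_\lambda:=\{\zeta\in\Omega:M(\zeta)>\lambda/8\}$ tends to zero as $\lambda\to\infty$.

Take $\lambda$ with $\lambda t_0>\sup_\Omega(H_0-H_{-t_0})$ and let $z\in\Omega\setminus Z_\lambda$. The function $\Delta(\tau):=\sup_\Omega(\ell_z-H_{-\tau})$ is nondecreasing and satisfies $\Delta(t_0)<\lambda t_0$. Put
$$t:=\sup\{\tau\in(0,t_0]:\Delta(\tau)\ge\lambda\tau\}>0.$$
Monotonicity gives $\Delta(t)\ge\lambda t$, so $t<t_0$. As $\Delta(\tau)<\lambda\tau$ for $\tau>t$, it also gives $\Delta(t)\le\lambda t$. Therefore $(z,t)$ is $\lambda$-admissible, and there is $p\in\Omega$ with $H_{-t}(p)-\ell_z(p)<-\lambda t/2$.

Write $R=R_\lambda(z,t)$. On the subset $\frac34p+\frac14R$ of $R$, convexity gives $H_{-t}-\ell_z<-\lambda t/8$. Since $\ell_z\le H_0$, this subset lies in $E_\lambda$, and so $|E_\lambda\cap R|\ge4^{-n}|R|$. By Lemma 3.1, the outer measure of $\Omega\setminus Z_\lambda$ is at most $C(n,4^{-n})|E_\lambda|$, which tends to zero. $\square$

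The next theorem says that at almost every point the supporting affine function can be moved, to first order, together with the family.

**Theorem 3.3.** *Assume (3.5). For almost every $z\in\Omega$ there is an affine function $a$ with the following properties.*

1. *The limit $w$ exists and equals $a$ on a dense subset of $F:=\{\zeta\in\Omega:H_0(\zeta)=\ell_z(\zeta)\}$.*
2. *For every $\varepsilon>0$, the inequality $H_t\ge\ell_z+ta-\varepsilon|t|$ holds on all of $\Omega$ when $|t|$ is small enough.*

*Proof.* The functions $\sup_{0<|s|,|t|\le t_0/m}|w_s-w_t|$ are lower semicontinuous and tend to zero almost everywhere as $m\to\infty$. Egorov's theorem gives increasing compact sets $G_j\subseteq\Omega$ with $|\Omega\setminus G_j|\to0$ such that $w_t\to w$ uniformly on each $G_j$. In particular, $w$ is continuous on $G_j$.

Apply Lemma 3.1 to $E=\Omega\setminus G_j$ and let $j\to\infty$, for all integers $\lambda\ge1$ and all rational $\eta\in(0,1)$. Together with Lemma 3.2, this shows that almost every $z$ satisfies, for all sufficiently large integers $\lambda$,
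$$\lim_{j\to\infty}\ \sup_{0<t\le t_0}\frac{|R_\lambda(z,t)\setminus G_j|}{|R_\lambda(z,t)|}=0.\tag{3.6}$$
Fix such a $z$. Let $F_0$ be the set of points of the convex set $F$ at which $w$ exists and is finite, and put
$$\psi_t:=(H_t-\ell_z)/|t|.$$
This function is convex, and $\psi_t\ge\operatorname{sign}(t)\,w_t$.

*Claim.* Let $t_k\to0$ have constant sign $\sigma\in\{-1,1\}$. Let $p_k\in\Omega$ converge to $p$, and suppose $\psi_{t_k}(p_k)\le c$. Then for every $\varepsilon>0$ there is $q\in F_0$ with $\|q-p\|\le\varepsilon$ and $\sigma w(q)\le c+\varepsilon$.

To prove the claim, choose $\lambda>c$ satisfying (3.6) and put $R_k:=R_\lambda(z,|t_k|)$. Then $p_k\in R_k$, because $H_{-|t_k|}\le H_{t_k}$. Choose $i$ such that $|R_k\cap G_i|\ge|R_k|/2$ for all $k$. There is a constant $\Lambda$ such that for large $k$,
$$\psi_{t_k}\le w_{|t_k|}+w_{-|t_k|}+\lambda\le\Lambda\qquad\text{on }R_k\cap G_i.$$

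Now fix $\theta\in(0,1)$. The set $(1-\theta)p_k+\theta(R_k\cap G_i)$ lies in $R_k$ and has measure at least $\theta^n|R_k|/2$. By (3.6) there is an index $j$, independent of $k$, such that this set contains a point $q_k\in G_j$. Along a subsequence $q_k\to q\in G_j$, and $\|q-p\|\le\theta\operatorname{diam}\Omega$. Since
$$0\le H_0(q_k)-\ell_z(q_k)\le|t_k|\bigl(w_{-|t_k|}(q_k)+\lambda\bigr)\to0,$$
we have $q\in F_0$. Moreover,
$$\sigma w_{t_k}(q_k)\le\psi_{t_k}(q_k)\le(1-\theta)c+\theta\Lambda,$$
and uniform convergence on $G_j$ gives $\sigma w(q)\le(1-\theta)c+\theta\Lambda$. As $\Lambda$ does not depend on $\theta$, the claim follows by taking $\theta$ small.

*Part 1.* For $p\in F$ and $t<0$ we have $\psi_t(p)\le0$. The claim therefore shows that $F_0$ is dense in $F$.

Suppose $q=\sum_i\mu_iq_i$ is a convex combination with $q,q_i\in F_0$. Since $H_0$ is affine on $F$, convexity gives $tw_t(q)\le\sum_i\mu_i\,tw_t(q_i)$. Divide by $t$ and let $t\to0$ from each side to obtain $w(q)=\sum_i\mu_iw(q_i)$.

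Thus the convex hull $\Gamma$ of the graph of $w$ over $F_0$ has exactly one point above each point of $F_0$. By [12, Theorems 6.3 and 6.6], $\operatorname{ri}\Gamma$ projects onto $\operatorname{ri}F$. If $\dim\Gamma=\dim F+1$, then $\Gamma$ would contain a nondegenerate interval above each point of the nonempty set $F_0\cap\operatorname{ri}F$. Hence $\dim\Gamma=\dim F$, and $\Gamma$ lies in the graph of an affine function $a$.

*Part 2.* If this part fails, there are $\varepsilon>0$, numbers $t_k\to0$ of constant sign $\sigma$, and points $p_k\to p$ with $\psi_{t_k}(p_k)\le\sigma a(p)-\varepsilon$. The claim then gives points $q\in F_0$ arbitrarily close to $p$ with $\sigma a(q)\le\sigma a(p)-\varepsilon/2$. This contradicts the continuity of $a$. $\square$

## 4. Directional derivatives and quasidifferentials

### 4.1. Quasidifferentiability at a given point

The following theorem contains [9, Theorem 4.7] and identifies a superdifferential. It does not use Section 3.

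**Theorem 4.1.** *Let $f$ be quasiconvex with $f(x)$ finite. Suppose that $\varphi=f'(x;\cdot)$ exists and is finite, and put $D:=\{\varphi<0\}$. Then $f$ is quasidifferentiable at $x$ if and only if there is $L\ge0$ with*
$$-\varphi(d)\le L\operatorname{dist}(d,\mathbb R^n\setminus D)\qquad\text{for every }d\in D.\tag{4.1}$$
*Every Lipschitz constant of $\varphi$ satisfies (4.1), and for every $L$ satisfying (4.1) one can take*
$$\overline\partial f(x)=-\bigl(\mathcal N(x)\cap L\mathcal B\bigr).$$

*Proof.* Since $\varphi\ge0$ outside $D$, every Lipschitz constant of $\varphi$ satisfies (4.1). Quasidifferentiability makes $\varphi$ Lipschitz, so (4.1) is necessary.

Assume (4.1), and let $h$ be the support function of $\mathcal N(x)\cap L\mathcal B$. It suffices to show that $\varphi+h$ is sublinear. For $D=\emptyset$ this follows from Lemma 2.2.

Otherwise $D$ is open by (4.1), $\mathcal N(x)=D^\circ$, and $h=L\operatorname{dist}(\cdot,D)$. By Lemma 2.2 it is enough to show that $\chi:=\min\{\varphi,0\}+h$ is sublinear. Note that $\chi=\varphi$ on $D$ and $\chi=h$ outside $D$. Also,
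$$\langle\nu,e\rangle\le-\|\nu\|\operatorname{dist}(e,\mathbb R^n\setminus D)\qquad(\nu\in D^\circ,\ e\in D).\tag{4.2}$$
For each $d$ we find a linear minorant of $\chi$ that is exact at $d$.

If $d\in D$, let $\nu$ be a subgradient at $d$ of the restriction of $\varphi$ to $D$. By homogeneity, $\langle\nu,d\rangle=\varphi(d)$ and $\langle\nu,\cdot\rangle\le\varphi$ on $D$. So $\nu\in D^\circ$, and (4.1) and (4.2) at $d$ give $\|\nu\|\le L$. Hence also $\langle\nu,\cdot\rangle\le h$.

If $d\notin D$, choose a unit vector $u\in D^\circ$ with $\langle u,d\rangle=\operatorname{dist}(d,D)$, and put $\nu:=Lu$. Then $\langle\nu,\cdot\rangle\le h$, with equality at $d$. By (4.2) and (4.1), $\langle\nu,\cdot\rangle\le\varphi$ on $D$.

Thus $\chi$ is a supremum of linear functions. $\square$

For $f(x)=\min\{Lx,0\}$ on $\mathbb R$, the theorem gives the superdifferential $[-L,0]$ at the origin. No shorter interval works, so the radius cannot be reduced in general.

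### 4.2. How do the level sets move?

We now apply Theorem 3.3 to nested convex sets. Near a typical projection they move, to first order, by a translation of the tangent cone.

**Theorem 4.2.** *Let $(K_\alpha)_{\alpha\in I}$ be a nondecreasing family of nonempty closed convex subsets of $\mathbb R^n$, indexed by an open interval. Almost every $\alpha\in I$ has the following properties.*

1. *For every $y\in K_\alpha$, $\operatorname{dist}(y,K_{\alpha+t})\to0$ as $t\to0$.*
2. *For almost every $z\in\mathbb R^n$, with $x:=P_{K_\alpha}(z)$, there is $v\in\mathbb R^n$ such that for every $s\in\mathbb R$,*
$$\frac{K_{\alpha+\tau s}-x}{\tau}\longrightarrow sv+T_{K_\alpha}(x)\qquad(\tau\downarrow0).\tag{4.3}$$

*The convergence is that of Painlevé and Kuratowski: each point on the right is a limit of points of the sets on the left, and all cluster points of such points lie on the right.*

*Proof.* Define
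$$H(\alpha,\zeta):=\max_{y\in K_\alpha}\bigl(\langle\zeta,y\rangle-\tfrac12\|y\|^2\bigr)=\tfrac12\|\zeta\|^2-\tfrac12\operatorname{dist}^2(\zeta,K_\alpha).$$
This function is finite and convex in $\zeta$ and nondecreasing in $\alpha$, hence Borel. By monotonicity, its Dini derivatives in $\alpha$ can be computed along rational increments, so they are Borel too. Lebesgue's theorem on monotone functions and Fubini's theorem show that, for almost every $\alpha$, the family $H_t:=H(\alpha+t,\cdot)$ satisfies (3.5) on every ball. Fix such an $\alpha$.

The function $t\mapsto\operatorname{dist}(\zeta,K_{\alpha+t})$ is then continuous at $0$ for a dense set of $\zeta$. Distance functions are $1$-Lipschitz, so this holds for all $\zeta$. This proves part 1.

For $z\in\mathbb R^n$ put $x:=P_{K_\alpha}(z)$, $N:=N_{K_\alpha}(x)$, $T:=N^\circ$, and
$$\ell_z(\zeta):=\langle\zeta,x\rangle-\tfrac12\|x\|^2.$$
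Then $\ell_z\le H_0$, with equality exactly on $x+N$. For every $\nu\in\mathbb R^n$,
$$H_t(x+\nu)-\ell_z(x+\nu)=\tfrac12\|\nu\|^2-\tfrac12\operatorname{dist}^2(x+\nu,K_{\alpha+t}).\tag{4.4}$$
Apply Theorem 3.3 on all balls of integer radius about the origin. For almost every $z$ its conclusions hold on some ball $\Omega\supseteq x+2\mathcal B$, with some affine function $a$.

Part 2 of that theorem and (4.4) with $\nu=0$ give $ta(x)\le o(|t|)$ for both signs of $t$. So $a(x)=0$, and we can write $a(x+\nu)=\langle v,\nu\rangle$. The same two facts give, uniformly for $\|\nu\|\le2$,
$$\operatorname{dist}^2(x+\nu,K_{\alpha+t})\le\|\nu-tv\|^2+o(|t|).\tag{4.5}$$

Put $\delta_t:=\operatorname{dist}(x+tv,K_{\alpha+t})$. If $\delta_t>0$, let $e$ be the unit vector pointing from $P_{K_{\alpha+t}}(x+tv)$ to $x+tv$. Taking $\nu=tv+e$ in (4.5) yields $(1+\delta_t)^2\le1+o(|t|)$. Hence there are points
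$$x_t\in K_{\alpha+t}\quad\text{with}\quad x_t=x+tv+o(|t|).$$

Let $d=sv+\mu(y-x)$ with $\mu\ge0$ and $y\in K_\alpha$. By part 1 there are $y_t\in K_{\alpha+t}$ with $y_t\to y$. For small $\tau$, the set $K_{\alpha+\tau s}$ contains
$$(1-\tau\mu)x_{\tau s}+\tau\mu y_{\tau s}=x+\tau d+o(\tau).$$
Such vectors $d$ are dense in $sv+T$. So every point of $sv+T$ is a limit as required.

Conversely, suppose $\tau_k\downarrow0$, $d_k\to d$ and $x+\tau_kd_k\in K_{\alpha+\tau_ks}$. For $\nu\in N$, the definition of $H$ gives
$$H_{\tau_ks}(x+\nu)-H_0(x+\nu)\ge\tau_k\langle\nu,d_k\rangle-\tfrac12\tau_k^2\|d_k\|^2.$$
By part 1 of Theorem 3.3, $s\langle v,\nu\rangle\ge\langle\nu,d\rangle$ for $\nu$ in a dense subset of $N\cap(\Omega-x)$. By continuity and homogeneity this holds for all $\nu\in N$. Thus $d-sv\in T$. $\square$

### 4.3. Quasidifferentiability on almost every level

We can now prove the main result. It assumes no continuity of $f$ and no existence or continuity of directional derivatives.

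**Theorem 4.3.** *Let $f:\mathbb R^n\to[-\infty,+\infty]$ be quasiconvex and put $K_\alpha:=\operatorname{cl}\{f\le\alpha\}$. For almost every real $\alpha>\inf f$ we have $\{f=\alpha\}\subseteq\operatorname{bd}K_\alpha$, and there is a set $E_\alpha$, negligible in $K_\alpha$, with the following property.*

*Let $x\in\operatorname{bd}K_\alpha\setminus E_\alpha$, and suppose that $f(x)$ is finite and that the Dini upper derivative at $x$ is finite in every direction. Then $f(x)=\alpha$ and $\mathcal N(x)=N_{K_\alpha}(x)$. Moreover, there is $v\in\mathbb R^n$ such that*
$$A:=\{\nu\in\mathcal N(x):\langle\nu,v\rangle=1\}$$
*is a nonempty compact convex set generating the cone $\mathcal N(x)$, and*
$$f(x+d)=f(x)+\max_{\nu\in A}\langle\nu,d\rangle+o(\|d\|).\tag{4.6}$$
*In particular, $f$ is quasidifferentiable at $x$ with $\underline\partial f(x)=A$ and $\overline\partial f(x)=\{0\}$, and $f'(x;-v)=-1$.*

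*Proof.* We use two elementary facts. First, $\operatorname{ri}K_\beta\subseteq\{f\le\beta\}$, by [12, Theorem 6.3]. Second, suppose that every point of a convex set $C$ is a limit of points of convex sets $C_\tau$. Then each $d\in\operatorname{int}C$ has a neighborhood contained in $C_\tau$ for all small $\tau$. To see this, approximate the vertices of a simplex in $C$ having $d$ in its interior.

Take $\alpha$ as in Theorem 4.2. By part 1 of that theorem and these two facts, $\operatorname{int}K_\alpha\subseteq\{f<\alpha\}$. Hence $\{f=\alpha\}\subseteq\operatorname{bd}K_\alpha$.

Let $E_\alpha$ consist of the boundary points $x$ at which no vector $v$ satisfies (4.3) for all $s$. It is negligible by Theorem 4.2. Fix $x$ as in the statement and a corresponding $v$. Write $N:=N_{K_\alpha}(x)\neq\{0\}$ and $T:=N^\circ$.

We have $f(x)\le\alpha$. Indeed, for $y\in\operatorname{ri}K_\alpha$ the segment $(x,y]$ lies in $\{f\le\alpha\}$, so $f(x)>\alpha$ would force $\varphi(y-x)=-\infty$.

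Next suppose that $\langle\nu,v\rangle\le0$ for some $\nu\in N\setminus\{0\}$. For every $s>0$ we then have $\langle\nu,\nu-sv\rangle>0$, so $\nu\notin sv+T$. By (4.3),
$$f(x+\tau\nu)>\alpha+\tau s\ge f(x)+\tau s$$
for small $\tau$. This gives $\varphi(\nu)=+\infty$, contrary to the assumption.

Thus $\langle\cdot,v\rangle$ is positive on $N\setminus\{0\}$. Consequently $A':=\{\nu\in N:\langle\nu,v\rangle=1\}$ is a nonempty compact convex set generating $N$. Its support function $p$ satisfies
$$sv+T=\{d:p(d)\le s\}\qquad(s\in\mathbb R).$$

Fix $d$ and numbers $r<p(d)<s$. Then $d\notin rv+T$ and $d\in\operatorname{int}(sv+T)$. By (4.3) and the second fact, all small $\tau$ and all $d'$ near $d$ satisfy
$$x+\tau d'\notin K_{\alpha+\tau r},\qquad x+\tau d'\in\operatorname{int}K_{\alpha+\tau s}.$$
Therefore
$$\alpha+\tau r<f(x+\tau d')\le\alpha+\tau s.$$
The choice $d=d'=0$ shows that $f(x)=\alpha$. Letting $r$ and $s$ approach $p(d)$, we get
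$$\lim_{\tau\downarrow0,\ d'\to d}\frac{f(x+\tau d')-f(x)}{\tau}=p(d).$$
Compactness of the unit sphere gives $f(x+d)=f(x)+p(d)+o(\|d\|)$.

Finally, $p(-v)=-1$, so $\{p<0\}$ is nonempty and dense in $\{p\le0\}=T$. Lemma 2.2 gives $\mathcal N(x)=T^\circ=N$. Hence $A'=A$, and the proof is complete. $\square$

## 5. Where can one separate?

The description of $\mathcal N(x)$ in [9] is complete when some direction has a negative derivative. The remaining points are called "bad" there. Under the conclusion of Theorem 4.3 the point $x$ is not bad, and its separators are exactly the positive multiples of the subgradients of $f'(x;\cdot)$ at the origin. For locally Lipschitz functions the finiteness assumption is automatic, which leads to the following result.

**Corollary 5.1.** *Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex and locally Lipschitz, and put $K_\alpha:=\{f\le\alpha\}$. For almost every $\alpha>\inf f$, the conclusions of Theorem 4.3 hold*

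1. *at $P_{K_\alpha}(z)$, for almost every $z\notin K_\alpha$;*
2. *at every optimal solution of $\max\{\langle c,y\rangle:f(y)\le\alpha\}$, for almost every $c\in\mathbb R^n$;*
3. *at every vertex of $K_\alpha$;*
4. *at $\mathcal H^j$-almost every $x\in K_\alpha$ with $\dim N_{K_\alpha}(x)\ge n-j$, for $1\le j\le n-1$.*

*Proof.* The conclusions hold on $\operatorname{bd}K_\alpha\setminus E_\alpha$. Part 1 is the definition of a negligible set. For $c\ne0$, an optimal solution $x$ in part 2 is a boundary point with $c\in N_{K_\alpha}(x)$. So part 2 follows from the first assertion of Lemma 2.4. Parts 3 and 4 follow from its second assertion. $\square$

## 6. Examples

The examples below show that none of the three restrictions in Theorem 4.3 can be deleted.

### 6.1. Infinite slopes and exceptional levels

Let $g$ be an increasing homeomorphism of $[0,\infty)$ and consider the quasiconvex function $f(x):=g(\|x\|)$.

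If $g'=0$ almost everywhere, then also $(g^{-1})'=0$ almost everywhere. So for almost every $\alpha>0$ the outward radial derivative of $f$ is $+\infty$ on the whole sphere $\{f=\alpha\}$. The finiteness assumption is therefore needed even for continuous functions.

If instead $g$ is Lipschitz and has no right derivative at $1$, then $f$ is quasidifferentiable at no point of $\{f=g(1)\}$. Exceptional levels are therefore needed even for Lipschitz functions.

### 6.2. An exceptional point on every level

**Lemma 6.1.** *There is a locally Lipschitz quasiconvex function $f:\mathbb R^2\to\mathbb R$ such that, for every $\alpha\in\mathbb R$, the set $\{f=\alpha\}$ contains a point at which $f$ is not directionally differentiable.*

*Proof.* For $k\ge1$ and $m\in\mathbb Z$ put $\rho_k:=20^{-k}$, $\delta_k:=\rho_k^2$ and
$$s_{k,m}(\alpha):=\tfrac12\max\bigl\{0,\ \delta_k-\operatorname{dist}\bigl(\alpha,\delta_k(m+5\mathbb Z)\bigr)\bigr\}.$$
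Define
$$b(\alpha,\xi):=\sup_{k,m}\max\bigl\{0,\ s_{k,m}(\alpha)-(\xi-2m\rho_k)^2\bigr\},\qquad h(\alpha,\xi):=\xi^2-\alpha+b(\alpha,\xi).$$
The function $b$ is $\frac12$-Lipschitz in $\alpha$ and $1$-Lipschitz in $\xi$. So $h(\cdot,\xi)$ is a decreasing bijection of $\mathbb R$ with difference quotients in $[-\frac32,-\frac12]$. The equation $h(f(\xi,y),\xi)=y$ therefore defines a locally Lipschitz function $f$.

The function $h(\alpha,\cdot)$ is convex, being the supremum of $\xi^2-\alpha$ and a family of affine functions. Its epigraph is $\{f\le\alpha\}$, so $f$ is quasiconvex.

Fix $\alpha$, and let $i_k$ be the integer with $i_k\delta_k\in(\alpha+2\delta_k,\alpha+3\delta_k]$. Choose $m_k\equiv i_k\pmod5$ so that the intervals
$$J_k:=[2m_k\rho_k-\rho_k/2,\ 2m_k\rho_k+\rho_k/2]$$
are nested. This is possible because the permitted centers at stage $k+1$ are spaced $\rho_k/2$ apart. Let $\xi$ be the common point of the $J_k$.

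At $\xi$, all terms of $b$ with $m\ne m_k$ vanish. Also, $s_{k,m_k}$ vanishes on $[\alpha,\alpha+\delta_k]$. It follows that
$$b(\alpha,\xi)=0,\qquad b(\alpha+\delta_k,\xi)\le\frac{\delta_{k+1}}2=\frac{\delta_k}{800},\qquad b(i_k\delta_k,\xi)\ge\frac{\delta_k}4.$$
The right difference quotients of $b(\cdot,\xi)$ at $\alpha$ are thus at most $1/800$ along one sequence and at least $1/12$ along another. Hence $h(\cdot,\xi)$ has no right derivative at $\alpha$. Its inverse $f(\xi,\cdot)$ is decreasing and bi-Lipschitz, so $f$ has no directional derivative at $(\xi,h(\alpha,\xi))$ in the direction $(0,-1)$. $\square$

## References

[1] Anderson, R.D., Klee, V.L., *Convex functions and upper semi-continuous collections*, Duke Math. J., **19**(1952), 349-357.

[2] Bárány, I., Larman, D.G., *Convex bodies, economic cap coverings, random polytopes*, Mathematika, **35**(1988), 274-291.

[3] Caffarelli, L.A., Gutiérrez, C.E., *Real analysis related to the Monge-Ampère equation*, Trans. Amer. Math. Soc., **348**(1996), 1075-1092.

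[4] Crouzeix, J.-P., *Some differentiability properties of quasiconvex functions on $\mathbb R^n$*, In: Optimization and Optimal Control, Lecture Notes in Control and Information Sci., vol. 30, Springer, Berlin, 1981, pp. 9-20.

[5] Crouzeix, J.-P., *About differentiability of order one of quasiconvex functions on $\mathbb R^n$*, J. Optim. Theory Appl., **36**(1982), 367-385.

[6] Daniilidis, A., Salas, D., *Steepest geometric descent for regularized quasiconvex functions*, arXiv:2310.01364.

[7] Demyanov, V.F., Rubinov, A.M., *Quasidifferential Calculus*, Optimization Software, New York, 1986.

[8] Ewald, G., Larman, D.G., Rogers, C.A., *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika, **17**(1970), 1-20.

[9] Frenk, J.B.G., Gromicho, J.A.S., Zhang, S., *Quasiconvex functions: how to separate, if you must!*, Stud. Univ. Babeş-Bolyai Math., **67**(2022), no. 1, 105-128.

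[10] Krylov, N.V., *Nonlinear Elliptic and Parabolic Equations of the Second Order*, Reidel, Dordrecht, 1987.

[11] Rabier, P.J., *Differentiability of quasiconvex functions on separable Banach spaces*, Israel J. Math., **207**(2015), 11-51.

[12] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, Princeton, 1970.

[13] Schneider, R., *Convex Bodies: The Brunn-Minkowski Theory*, second edition, Cambridge University Press, Cambridge, 2014.

[14] Tišer, J., Zajíček, L., *A criterion of Γ-nullness and differentiability of convex and quasiconvex functions*, Studia Math., **227**(2015), 149-164.
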